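# Quantiles with Less Than One Memory: The Square Root of a Word Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that computes a quantile for each of many groups can spare very little memory for any one of them. Ma, Muthukrishnan and Sandler called this setting *frugal streaming*, and gave an estimator for stochastic streams that stores a single word, the $L=\log N$ bits of one item. We show that far less than a word suffices when the answer may be written to an output stream, and we determine what the saving costs.

With $s$ bits of memory, finding the median of an arbitrary unknown distribution to rank error $\varepsilon$, with constant confidence, takes
$$\Theta\!\left(\frac1{\varepsilon^2}\Big(1+\frac{L}{s^2}\Big)\right)$$
independent items. This holds for all $s\ge C\log(L/\varepsilon)$, and the upper bound holds for every quantile. Without a free clock, $\Omega(\log(L/\varepsilon))$ bits are needed however long the stream is. Thus $\Theta(\sqrt{\log N}+\log(1/\varepsilon))$ bits are necessary and sufficient to do as well as unlimited memory, up to a constant factor. We also solve the problem for many groups that share one memory. Sharing reduces the slowdown below the threshold to its square root, but the threshold remains $\sqrt{\log N}$ bits per group.

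## 1. Introduction

Quantiles of a stream are often needed separately for each of a great many groups. A network monitor may want a median flow size for every source address, and a web service a median latency for every user. Fast memory is divided among the groups, so the quantity that matters is the number of bits a group keeps between consecutive items.

General-purpose summaries with rank error $\varepsilon$ use at least of order $1/\varepsilon$ words [9, 11, 14, 24]. When items are drawn independently from a distribution, a constant number of words is enough [10]. Ma, Muthukrishnan and Sandler [16] argued that GROUPBY queries call for still less. Their estimator keeps one word of $L=\log N$ bits, where $N$ is the size of the domain. It moves by one unit per item, so it can take order $N$ items to arrive.

One word appears to be the limit, because the answer is itself a word. However, the answer need not occupy the scarce memory. An aggregator can write it to its output stream, which is the usual convention in space-bounded computation. We therefore ask how much memory it takes to *find* a quantile, and how many items are needed as that memory shrinks. With unlimited memory, $\Theta(\varepsilon^{-2})$ items are needed. Our contributions, stated for constant failure probability, are as follows.

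- We give an algorithm that, for any $s\ge C\log(L/\varepsilon)$, finds any quantile of any distribution with $s$ bits and $O(\varepsilon^{-2}(1+L/s^2))$ items (Theorem 1). Its memory can be exponentially smaller than one item. With $O(\sqrt L+\log(1/\varepsilon))$ bits it uses the statistically optimal number of items.

- We prove a matching lower bound for the median at every memory size, even for algorithms with a free clock and free shared randomness (Theorem 2). Without these resources, $\Omega(\log(L/\varepsilon))$ bits are necessary for streams of any length (Theorem 3).

- We determine the tradeoff for many groups that share a memory of $\sigma\ge1$ bits per group. Each group needs $\Theta(\varepsilon^{-2}(1+\sqrt L/\sigma))$ items (Theorem 4). The lower bound allows arbitrary joint encodings of the groups.

The square in $L/s^2$ arises because memory is used twice for each item. Before the item arrives, $s$ bits prepare to compare it with a frequent prefix. After it has gone, $s$ bits about the item wait for that prefix to appear again. The two uses multiply, and the lower bound shows that nothing better is possible.

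Section 2 fixes the model. Section 3 describes the algorithm, and Section 4 analyzes it and proves it optimal. Section 5 treats shared memory and changing streams. Section 6 discusses earlier work and the ideas we borrow, and Section 7 concludes.

## 2. Background and Notations

Items are $L$-bit strings, $L\ge3$, ordered as the integers $0,\dots,N-1$ with $N=2^L$. They are drawn independently from an unknown distribution $D$, about which we assume nothing. We write $x_i$, $x_{<i}$ and $x_{\le i}$ for a symbol and for prefixes of $x$. The set of items beginning with $u$ is $[u]$.

The *rank interval* of an interval $I$ of the domain is $[\alpha,\alpha+D(I)]$, where $\alpha$ is the mass to the left of $I$. A value $y$ is an *$\varepsilon$-approximate $q$-quantile* if $q$ is within $\varepsilon$ of the rank interval of $\{y\}$, that is,
$$\Pr[X<y]\le q+\varepsilon\quad\text{and}\quad\Pr[X\le y]\ge q-\varepsilon .$$
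As in [16], the answer need not occur in the stream.

An *$s$-bit algorithm* has $2^s$ states. On each item it may compute anything from its state, the item and fresh coins. It then either moves to a new state or writes an answer and halts. It is *stationary* if its rule is the same at every step, so that counters and reused random seeds must be part of its state. Our algorithms are stationary. In Theorems 2 and 4 the lower bounds also allow the rule to depend on the time and on a read-only random string.

Information is measured in nats, and $\log$ has base 2. Put $\mathrm{hel}^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. We use the standard inequalities
$$\mathrm{hel}^2(P,Q)\le \mathrm{KL}(P\|Q)\le\sum_y\frac{(P(y)-Q(y))^2}{Q(y)} .\tag{1}$$
We also use that $\sum_i I(X_i;Y)\le H(Y)$ when the $X_i$ are independent. All hidden constants are absolute, and failure probabilities satisfy $\delta\le1/8$.

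## 3. Sub-Word Streaming Algorithm

The algorithm cannot store an item, or even a long prefix of one. But a prefix of large probability keeps returning in the stream, so it is enough to be able to recognize it. We first describe an outer loop, and then the steps that carry it out in less than a word.

### 3.1 Narrowing Down to a Quantile

Let $P$ be a distribution on a finite ordered set. Suppose certain intervals, including the whole set, are designated *regions*, and that membership in a region can be tested from a short description of it.

A *splitter of cost $T\ge1$* receives a region $R$, a target $q\in[0,1]$, an integer $m\ge400$ and a failure probability $\delta$. It reads items from $P$ conditioned on $R$. With probability at least $1-\delta$, it reads at most $Tm^2\ln^2(1/\delta)$ items and returns a region $R'\subseteq R$ and numbers $\hat\alpha,\hat\beta$ with the following properties. Here $[\alpha,\beta]$ is the rank interval of $R'$ under the conditional distribution.

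- **(S1)** The target $q$ is within $1/m$ of $[\alpha,\beta]$.
- **(S2)** $|\hat\alpha-\alpha|\le1/m$ and $|\hat\beta-\beta|\le1/m$.
- **(S3)** In the step in which it returns, the splitter can write a value $y$ whose rank interval under $P$ meets that of $R'$.
- **(S4)** Either $\beta-\alpha\le0.9$, or the splitter correctly announces that $R'=\{y\}$.

A region announced in (S4) is never split again.

**Algorithm 1: Descent**$(q,\varepsilon,\delta)$

Start with $R$ equal to the whole set and $m=m_0=\lceil1000/\varepsilon\rceil$. For $j=0,1,2,\dots$:

1. Run the splitter on $(R,q,m,\delta_j)$ with $\delta_j=\delta/(10(j+1)^2)$, discarding items outside $R$. Put $\hat\gamma=\hat\beta-\hat\alpha$.
2. If $R'=\{y\}$ is announced, or if $\hat\gamma m<400$, write $y$ and halt.
3. Find the $t\in[0,1]$ for which $\hat\alpha+t\hat\gamma$ is closest to $q$. Replace $q$ by $t$, rounded to a multiple of $1/m_0$.
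4. Replace $m$ by $\lceil1.02\,\hat\gamma m\rceil$ and $R$ by $R'$.

The early rounds use the most items. This is deliberate: the mass to the left of $R$ is never measured again, so its error cannot be repaired later.

When the domain is small enough to store its values, we let all intervals be regions and use the following *interval splitter*.

1. Take the next item as a candidate $p$, and estimate the mass on each side of $p$ to within $0.1$. Repeat until both estimates are at most $0.8$.
2. From one common sample, estimate $\Pr[X<p]$ and $\Pr[X\le p]$ to within $1/m$.
3. Of the three parts of $R$ below $p$, at $p$ and above $p$, return one whose estimated rank interval contains $q$. Take $y=p$, and announce $R'=\{y\}$ if the middle part is chosen.

We call Descent with this splitter **Small**.

### 3.2 Recognizing a Prefix

At the start, the algorithm draws and stores a random element $\rho$ of a field of characteristic 2 and size $\mathrm{poly}(L/(\varepsilon\delta))$. A *handle* for a bit string $w$ consists of its length and its fingerprint $\sum_i w_i\rho^i$ [15]. Two different strings of the same length have equal fingerprints for at most $L$ values of $\rho$.

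Handles are computed from the current item, and are used only to test whether a later item begins with $w$. Until the proof of Theorem 1 we treat these tests as exact.

We also need a *short hash*. It takes a fingerprint at a fresh random point of a field of characteristic 2 with between $64L$ and $128L$ elements, and applies a random $\mathbb F_2$-linear map into $\{0,1\}^6$. Its seed has $O(\log L)$ bits. Two different strings of the same length collide with probability at most $1/32$.

### 3.3 Comparing an Item with a Prefix That Is Not Stored

Let $v$ be a string of length $d<L$. For an item $x$, let $\ell$ be the first position at which $x$ differs from $v$, with $\ell=d+1$ if $x$ begins with $v$. The *code* of $x$ is $(\ell,x_\ell)$. Order the $2L$ possible codes by
$$(1,0)<(2,0)<\dots<(L,0)<(L,1)<\dots<(2,1)<(1,1).$$
The code is a nondecreasing function of $x$. If a code $(\ell,a)$ occurs, the items having it form exactly the set $[v_{<\ell}a]$.

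**Example.** For $L=4$ and $v=101$, the domain splits, from left to right, into $[0]$, $[100]$, $[1010]$, $[1011]$ and $[11]$. Their codes are $(1,0)$, $(3,0)$, $(4,0)$, $(4,1)$ and $(2,1)$.

A code has only $O(\log L)$ bits, so Small can work on codes. The difficulty is to compute them from just a handle for $v$.

Fix $b\ge2$ and put $W=\lceil L/b^2\rceil$. Take the first $d$ bits of an item and pad them with zeros to length $Wb^2$. Cut the result into *blocks* of $b$ bits, and group the blocks into $W$ *windows* of $b$ blocks. The following procedure always consumes three items.

**Algorithm 2: Code**

1. Draw a window $\omega\in\{1,\dots,W\}$ and a vector $r\in\{0,1\}^b$ uniformly. The *parity* of a block is its inner product with $r$ modulo 2.
2. Read an item, and fail unless it begins with $v$. Store the $b$ parities of its blocks in window $\omega$.
3. Read an item $x$.
   - (a) If $x$ begins with $v$, fail unless $\omega=1$ and $r_1=1$. Store $x_{d+1}$.
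   - (b) Otherwise, find the first block of $x$ in window $\omega$ whose parity differs from the stored one, and fail if there is none. Store its number $j$, its $b$ bits, and a handle for the part of $x$ that precedes it.
4. Read an item. Fail unless it begins with $v$ and, in case (b), also with the string whose handle was just stored.
5. In case (a), return $(d+1,x_{d+1})$. In case (b), find the first position $\ell$ in block $j$ at which the current item differs from the stored block, and return $(\ell,x_\ell)$.

### 3.4 Less Than One Word to Estimate Any Quantile

The main algorithm is Descent with the sets $[u]$ as regions, each described by a handle, and with the splitter below. Let $P$ denote $D$ conditioned on $[u]$, where $|u|<L$.

The splitter first looks for the depth at which $P$ stops having a dominant prefix. Given checkpoints $d_0<\dots<d_k$ with $k\le b$, it can generate a random variable $Y\in\{0,\dots,k-1\}$ from two items. It draws a fresh short hash and stores the hashes of the first item's prefixes of lengths $d_1,\dots,d_{k-1}$. Then $Y$ is the number of these that the second item matches before its first mismatch.

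**Algorithm 3: Prefix splitter**

1. Set $lo=|u|$ and $hi=L$. While $hi>lo+1$:
   - place checkpoints $lo=d_0<\dots<d_k=hi$, with $k\le b$ and gaps at most $\lceil(hi-lo)/b\rceil$;
   - use Small to find a $0.05$-approximate $0.3$-quantile $i$ of $Y$;
   - set $lo=d_i$ and $hi=d_{i+1}$.
2. Put $d=lo$. Run the Boyer–Moore majority vote [3] on the length-$d$ prefixes of $O(\ln(1/\delta))$ items, keeping the candidate as a handle. Call the winner $v$.
3. Feed the successful outputs of Code to Small, and find a $(1/m)$-approximate $q$-quantile $(\ell,a)$ of the codes.
4. Using further codes, estimate the endpoints of the rank interval of $(\ell,a)$ to within $1/m$. These estimates are $\hat\alpha$ and $\hat\beta$.
5. Wait for an item that begins with $v$, and form $w=v_{<\ell}a$ from it. Return $R'=[w]$, with $y$ equal to $w$ padded with zeros. Announce $R'=\{y\}$ if $\ell=L$.

## 4. Analysis

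### 4.1 Approaching Speed

**Lemma 1.** *Given a splitter of cost $T$, with probability at least $1-\delta/2$ Descent reads $O(T\varepsilon^{-2}\ln^2(1/\delta))$ items, makes $O(\log(2/\varepsilon))$ rounds, and writes an $\varepsilon$-approximate $q$-quantile.*

*Proof.* Let $R_j,q_j,m_j$ be the values in round $j$. Put $\mu_j=P(R_j)$ and $e_j=\mu_j/m_j$. Assume that all calls to the splitter succeed.

In a round that does not halt, $\gamma=\beta-\alpha$ satisfies $\gamma\le0.9$ and $|\gamma-\hat\gamma|\le2/m_j\le\hat\gamma/200$. Also $m_{j+1}$ lies between $1.02\hat\gamma m_j$ and $1.0225\hat\gamma m_j$. Hence $m_{j+1}\ge400$ and
$$1.01\,\gamma m_j\le m_{j+1}\le1.03\,\gamma m_j .$$
Since $\mu_{j+1}=\gamma\mu_j$, it follows that
$$m_{j+1}\le0.93\,m_j,\qquad e_{j+1}\le \frac{e_j}{1.01},\qquad \frac{m_{j+1}^2}{\mu_{j+1}}\le0.96\,\frac{m_j^2}{\mu_j}.\tag{2}$$
The first inequality bounds the number of rounds.

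Let $p_j$ be the mass to the left of $R_j$ plus $q_j\mu_j$, so that $p_0=q$. By (S1) and (S2), the number $t$ in step 3 has $|\hat\alpha+t\hat\gamma-q_j|\le2/m_j$. Replacing the estimates by the true endpoints adds at most $1/m_j$, and so does rounding. Thus $|p_{j+1}-p_j|\le4e_j$.

In the last round, either $R'=\{y\}$ or $\gamma\le402/m_j$. By (S1) and (S3), $p_j$ is then within $403e_j$ of the rank interval of $y$. By (2), the total error is at most $(4\cdot101+403)/m_0\le\varepsilon$.

Round $j$ needs at most $k_j=Tm_j^2\ln^2(1/\delta_j)$ items from $R_j$. By a Chernoff bound, these arrive among $\lceil2k_j/\mu_j\rceil$ items except with probability $e^{-k_j/4}\le\delta_j$. By (2), the total is
$$O\Big(Tm_0^2\sum_j0.96^j\ln^2(1/\delta_j)\Big)=O(T\varepsilon^{-2}\ln^2(1/\delta)).$$
The total failure probability is at most $2\sum_j\delta_j\le\delta/2$. ∎

**Lemma 2.** *On a domain of size $K$, Small uses $O(\log(K/(\varepsilon\delta)))$ bits and $O(\varepsilon^{-2}\ln^2(1/\delta))$ items. With probability at least $1-\delta$, it returns an $\varepsilon$-approximate $q$-quantile that occurred in its input.*

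*Proof.* We check that the interval splitter has constant cost. A random candidate has mass at most $0.7$ on each side with probability at least $0.4$. So, except with probability $\delta/3$, one of the first $O(\ln(1/\delta))$ candidates has this property.

By Hoeffding's inequality, $O(\ln(1/\delta))$ items per candidate make all the side estimates accurate, except with probability $\delta/3$. Some candidate is then accepted, and it has mass at most $0.9$ on each side. This gives (S4).

Another $O(m^2\ln(1/\delta))$ items give (S2), except with probability $\delta/3$. The three estimated rank intervals cover $[0,1]$, which gives (S1). The rank interval of $p$ meets those of all three parts, which gives (S3). Only a constant number of values and counters are stored. Now apply Lemma 1. ∎

**Lemma 3.** *Suppose Code reads items from $P$. Conditioned on any value of its middle item $x$, it succeeds with probability $P([v])^2/(2W)$, and on success it returns the code of $x$. Hence its successful outputs are independent and are distributed exactly as the code of an item from $P$.*

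*Proof.* The first and third items both begin with $v$ with probability $P([v])^2$, and otherwise the call fails. Assume that they do. If $x$ begins with $v$, the call succeeds with probability $1/(2W)$ and is correct.

Otherwise, let $j^*$ be the first block in which $x$ differs from $v$. Earlier blocks have matching parities, so $j<j^*$ is impossible. If $j>j^*$, the part of $x$ before block $j$ contains a difference from $v$, so step 4 fails.

The call therefore succeeds exactly when $j=j^*$, and it then returns the correct code. This happens exactly when window $\omega$ contains block $j^*$ and the two parities of that block differ. The probability of this is $1/(2W)$. ∎

**Lemma 4.** *Algorithm 3 is a splitter of cost $O(W)$. It stores $O(1)$ handles and $6b+O(\log(Lm/\delta))$ further bits.*

*Proof.* Give each of steps 2–5 failure probability $\delta/10$. Step 1 has at most $\kappa=\lceil\log_bL\rceil$ iterations, and we give each of them failure probability $\delta/(10\kappa)$.

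Let $c(d)=\sum_{|w|=d}P([w])^2$. This is the probability that two items share their first $d$ bits. We claim that step 1 maintains
$$c(lo)\ge0.6,\qquad\text{and}\qquad hi=L\ \text{ or }\ c(hi)\le0.75 .$$
This holds initially, since $c(|u|)=1$. Let $Y^*$ be defined like $Y$, but with true prefixes in place of hashes. Then $Y\ge Y^*$ and $\Pr[Y\ne Y^*]\le1/32$. The value $i$ has $\Pr[Y<i]\le0.35$ and $\Pr[Y>i]\le0.75$. Therefore:

- if $i\ge1$, then $c(d_i)=\Pr[Y^*\ge i]\ge0.65-1/32\ge0.6$;
- if $i\le k-2$, then $c(d_{i+1})=\Pr[Y^*>i]\le0.75$.

In the remaining cases the endpoint concerned does not change. This proves the claim.

Step 1 reads $O(\kappa\ln^2(\kappa/\delta))$ items. If $b\ge L^{1/4}$, then $\kappa\le4$. Otherwise $W\ge\sqrt L$ and $\kappa\le\lceil\log L\rceil$. In both cases the count is $O(W\ln^2(1/\delta))$.

Since $c(d)\ge0.6$, some prefix of length $d$ has mass at least $0.6$. By Hoeffding's inequality it is a strict majority in step 2 with the required probability, so it is the winner $v$.

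By Lemmas 2 and 3, steps 3 and 4 need $O(m^2\ln^2(1/\delta))$ codes. Each call to Code succeeds with probability at least $0.18/W$. By a Chernoff bound, the codes cost $O(Wm^2\ln^2(1/\delta))$ items, except with probability $\delta/10$. Step 5 costs $O(\ln(1/\delta))$ items.

The code returned by Small actually occurs, and codes are monotone in the item. So $[w]\subseteq[u]$, and $[w]$ has the same rank interval as its code. This gives (S1) and (S2), and (S3) holds because $y\in[w]$. For (S4) there are three cases:

- If $\ell\le d$, then $[w]$ is disjoint from $[v]$, so its mass is at most $0.4$.
- If $\ell=d+1<L$, its mass is at most $\sqrt{c(d+1)}\le\sqrt{0.75}<0.9$.
- If $\ell=L$, it is a single point.

Step 1 stores at most $6b$ hash bits, and Code stores $3b$ bits of vector, parities and block. These are never needed at the same time. Everything else is a constant number of handles, seeds, positions and counters. ∎

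**Theorem 1.** *There is a constant $C$ such that, for all $q\in[0,1]$, $\varepsilon\in(0,1)$, $\delta\le1/8$ and $s\ge C\log(L/(\varepsilon\delta))$, some stationary $s$-bit algorithm reads at most*
$$n=O\!\left(\frac1{\varepsilon^2}\Big(1+\frac L{s^2}\Big)\ln^2\frac1\delta\right)$$
*items and, for every $D$, writes an $\varepsilon$-approximate $q$-quantile with probability at least $1-\delta$.*

*Proof.* Take $b=\lfloor s/12\rfloor$, so that $W=O(1+L/s^2)$. Run Descent with Algorithm 3, and give up if the item budget or the memory budget would be exceeded. With exact prefix tests, Lemmas 1 and 4 show that the run succeeds within $n$ items with probability at least $1-\delta/2$.

The run with exact tests does not depend on $\rho$, and it makes $O(n)$ tests. The real run agrees with it unless one of these tests involves a fingerprint collision. In a field of size a sufficiently large constant times $nL/\delta$, this has probability at most $\delta/2$.

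Handles then have $O(\log(L/(\varepsilon\delta)))$ bits. The total memory is $s/2+O(\log(L/(\varepsilon\delta)))\le s$. ∎

### 4.2 Optimality

Fix $\varepsilon\le1/50$, put $\tau=8\varepsilon$, and fix $h\ge1$ with $2h+1\le L$. Consider items that consist of $h$ base-4 digits followed by one bit, padded with leading zeros. Here and in Section 5.1, $z$ and $w$ denote strings of digits.

Let $U_w$ be uniform on the items whose digits begin with $w$ and whose last bit is 0. For $z\in\{0,1,2,3\}^h$, let $z^0<z^1$ be the two adjacent items with digits $z$. For $\theta\in\{+1,-1\}$, an item of $D_{z,\theta}$ is generated as follows.

- With probability $1/4$ it is a *dummy*: $0$ or $N-1$, by a fair coin.
- With probability $1/4$ it is $z^0$ or $z^1$, by a fair coin.
- With probability $1/2$, choose a level $i\in\{1,\dots,h\}$ uniformly.
  - If $z_i\in\{0,3\}$, the item is $z^0$ or $z^1$, by a fair coin.
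  - If $z_i\in\{1,2\}$, go left with probability $1/2+\theta\tau$ and right otherwise. Choose a uniform digit $a$ on that side of $z_i$, and draw the item from $U_{z_{<i}a}$.

Write $D'_{z,\theta}$ for the distribution conditioned on the first option not being taken. Call $z$ *good* if at least half of its digits lie in $\{1,2\}$. A uniform $z$ is good with probability at least $1/2$.

**Lemma 5.** *For good $z$, the only $\varepsilon$-approximate median of $D_{z,\theta}$ is $z^0$ if $\theta=+1$, and $z^1$ if $\theta=-1$.*

*Proof.* If a fraction $\phi\ge1/2$ of the digits lie in $\{1,2\}$, then $\Pr[X\le z^0]=1/2+\theta\phi\tau/2$. Here $\phi\tau/2$ lies between $2\varepsilon$ and $4\varepsilon$. Each of $z^0$ and $z^1$ has mass at least $1/8>5\varepsilon$. So the rank interval of the stated item contains $[1/2-\varepsilon,1/2+\varepsilon]$ in its interior. ∎

A *channel* $f$ is a possibly randomized map from items to a finite set. Let $\nu_w$ be the law of $f(X)$ for $X\sim U_w$. Define
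$$J(w)=\frac14\sum_{a=0}^3\mathrm{KL}(\nu_{wa}\|\nu_w),\qquad B(w)=I_{X\sim U_w}(X;f(X)),\qquad \Phi_f(z)=\sum_{i=1}^hJ(z_{<i}).$$
The quantity $J(w)$ is the information that $f(X)$ carries about the next digit, so $0\le J(w)\le\ln4$. The chain rule gives $B(w)=J(w)+\frac14\sum_aB(wa)$, and $B(w)=0$ when $|w|=h$. Hence, for uniform $z$,
$$\mathbf E\Big[\sum_{i>j}J(z_{<i})\ \Big|\ z_{\le j}\Big]=B(z_{\le j}).\tag{3}$$

**Lemma 6.** *For every channel $f$, every $z$ and either $\theta$,*
$$\mathrm{KL}\big(f(D'_{z,\theta})\,\big\|\,f(D'_{z,-\theta})\big)\le200\,\tau^2\,\Phi_f(z)/h .$$
*The same bound holds with $D$ in place of $D'$.*

*Proof.* Fix a level $i$ with $z_i\in\{1,2\}$, and put $w=z_{<i}$. Let $\lambda$ and $\lambda'$ be the laws of $f(X)$ after going left and right at that level. Given the level, the two laws of $f(X)$ are $(\frac12\pm\tau)\lambda+(\frac12\mp\tau)\lambda'$. They differ by $2\tau(\lambda-\lambda')$, and each is at least $(\lambda+\lambda')/4$. By (1), their divergence is at most
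$$16\tau^2\sum_y\frac{(\lambda(y)-\lambda'(y))^2}{\lambda(y)+\lambda'(y)}\le32\tau^2\,\mathrm{hel}^2(\lambda,\lambda').$$

The laws $\lambda$ and $\lambda'$ are averages of $\nu_{wa}$ over disjoint sets of digits $a$. The triangle inequality, (1) and convexity give
$$\mathrm{hel}^2(\lambda,\lambda')\le2\,\mathrm{KL}(\lambda\|\nu_w)+2\,\mathrm{KL}(\lambda'\|\nu_w)\le8J(w).$$
So the divergence at this level is at most $256\tau^2J(w)$.

Each level has probability $2/(3h)$ under $D'$ and $1/(2h)$ under $D$. The other components of the mixture do not depend on $\theta$. Joint convexity of KL finishes the proof. ∎

The next lemma is the source of the square. One factor of $\ln M$ bounds what a channel can keep about the item. The other bounds the benefit of choosing the channel using knowledge of $z$.

**Lemma 7.** *Let $f_1,\dots,f_M$ be channels, each with at most $M\ge2$ output values. For uniform $z$,*
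$$\mathbf E\max_m\Phi_{f_m}(z)\le2\ln M\,\ln(2M).$$

*Proof.* Put $A=\ln M$ and fix one of the channels. Then $B(w)\le A$ for every $w$. For each integer $p\ge1$,
$$\Phi_f(z)^p\le p!\sum_{i_1\le\dots\le i_p}J(z_{<i_1})\cdots J(z_{<i_p}).$$
Condition on $z_{<i_{p-1}}$, which determines the first $p-1$ factors. By (3), the sum over $i_p\ge i_{p-1}$ has conditional expectation at most $A$. Repeating this gives $\mathbf E\,\Phi_f^p\le p!A^p$.

Therefore $\mathbf E\exp(\Phi_f/(2A))\le2$. By Jensen's inequality,
$$\exp\Big(\frac1{2A}\mathbf E\max_m\Phi_{f_m}\Big)\le\sum_m\mathbf E\exp\Big(\frac{\Phi_{f_m}}{2A}\Big)\le2M.\qquad∎$$

**Theorem 2.** *Let $\varepsilon\le1/50$, $\delta\le1/8$ and $s\ge1$. Suppose an $s$-bit algorithm, possibly with a clock and a read-only random string, writes an $\varepsilon$-approximate median within $n$ items with probability at least $1-\delta$, for every $D$. Then*
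$$n=\Omega\!\left(\frac1{\varepsilon^2}\Big(1+\frac L{s^2}\Big)\ln\frac1\delta\right).$$

*Proof.* Take $h=\lfloor(L-1)/2\rfloor$, and put all the coins into the random string $\varrho$. Replace halting by two absorbing states that record the last bit of the answer. There are now $M=2^s+2$ states.

For fixed $\varrho$, the update from state $m$ at time $t$ is a channel $f_{t,m}$ that does not depend on $z$. By the chain rule and Lemma 6, the divergence between the state sequences under $D_{z,+1}$ and $D_{z,-1}$ is at most
$$K(z,\varrho)=\frac{200\tau^2}h\sum_{t=1}^n\max_m\Phi_{f_{t,m}}(z).$$

By Lemma 7, $\mathbf E_zK(z,\varrho)=O(n\varepsilon^2s^2/L)$ for every $\varrho$. At least half of all $z$ are good, so some good $z$ has $\mathbf E_\varrho K(z,\varrho)=O(n\varepsilon^2s^2/L)$. Since $\Phi_f\le h\ln4$, we also have $K=O(n\varepsilon^2)$.

For this $z$, Lemma 5 shows that the final state identifies $\theta$ with error at most $\delta$ under each hypothesis. The Bretagnolle–Huber inequality [5] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Apply it to the joint law of $\varrho$ and the states. This gives
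$$\mathbf E_\varrho K(z,\varrho)\ge\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta .$$
Comparing with the two upper bounds proves the theorem. ∎

### 4.3 Minimum Memory

The condition on $s$ in Theorem 1 cannot be relaxed by more than a constant factor, for constant $\delta$.

**Theorem 3.** *Let $\varepsilon\le1/50$. Suppose a stationary $s$-bit algorithm eventually writes an $\varepsilon$-approximate median with probability at least $7/8$, for every $D$. Then*
$$s\ge\max\{\tfrac12\log L,\ \log(1/\varepsilon)\}-O(1).$$

*Proof.* Put $M=2^s$. For each pair of states, the probability of moving from the first to the second is a function of the item. Let $V$ be the span of these functions and the constant function. Its dimension is $k\le M^2+1$.

Suppose each of the $N-1$ functions $\mathbf 1[x<t]$, $1\le t\le N-1$, is within $1/4$ of $V$ in the supremum norm. Their approximants have norm at most $5/4$ and pairwise distance at least $1/2$. Balls of radius $1/4$ around them in $V$ have disjoint interiors and lie in a ball of radius $3/2$. Comparing volumes gives $N-1\le6^k$, which implies the first bound.

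Suppose instead that some $\mathbf 1[x<t]$ is farther than $1/4$ from $V$. By duality there is a signed measure $\xi$, orthogonal to $V$, with $\|\xi\|_1=1$ and $\xi(x<t)>1/4$. Let $\eta$ be the probability distribution on $\{0,N-1\}$ with $\eta(0)=1-|\xi|(x<t)$. Define two distributions
$$D_\pm=\tfrac12\big(|\xi|\pm\tfrac14\xi+\eta\big).$$
Their masses below $t$ are $1/2\pm\xi(x<t)/8$. Since $1/32>\varepsilon$, they have no common $\varepsilon$-approximate median.

Because $\xi$ is orthogonal to $V$, the averaged transition probabilities are the same under $D_+$ and $D_-$. So is the probability of being in any given state at any given time. Also $D_+\le\frac53D_-$ pointwise. Thus every answer is at most $5/3$ times as likely under $D_+$ as under $D_-$. This gives $7/8\le\frac53\cdot\frac18$, a contradiction.

For the second bound we use the theorem of Hellman and Cover [12]. It states that a stationary randomized machine with $m$ states, testing Bernoulli$(p)$ against Bernoulli$(1-p)$ with $p>1/2$ and equal priors, has limiting error at least $1/(1+(p/(1-p))^{m-1})$. With two absorbing states added, our algorithm is such a test for $p=1/2+2\varepsilon$. Hence $\big(\frac{1+4\varepsilon}{1-4\varepsilon}\big)^{M+1}\ge7$, and $M=\Omega(1/\varepsilon)$. ∎

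## 5. Algorithm Extensions

### 5.1 Many Groups Sharing One Memory

Suppose there are $G$ groups, each with its own distribution. Items arrive in rounds. Each round contains one independent item from every group, labelled by its group and in a fixed order.

The algorithm has a single memory of $\sigma G$ bits, with $\sigma\ge1$, and writes at most one answer per group. It *solves the problem in $n$ rounds* if, for all distributions, each group receives an $\varepsilon$-approximate median within $n$ rounds with probability at least $7/8$.

The tradeoff of Theorem 2 does not apply here, because the groups can take turns. We show that taking turns is optimal. We use the notation of Section 4.2, with $h=k^2$ and $k=\lfloor\sqrt{(L-1)/2}\rfloor$. Let $U$ denote a uniform distribution on digit strings, and put
$$Q_i(z)=\mathbf 1[z_i\in\{1,2\}]\sum_{a\ne z_i}B(z_{<i}a).$$

**Lemma 8.** *For every channel $f$ and every distribution $\pi$ of $z$,*
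$$\mathbf E_\pi\Phi_f(z)\le2k+72k\,\mathrm{KL}(\pi\|U)+\frac{16}k\,\mathbf E_\pi\sum_iQ_i(z).$$
*Moreover, $\sum_iQ_i(z)\le12h\,I(X;f(X))$ for $X\sim D'_{z,\theta}$, for every $z$ and $\theta$.*

*Proof.* Divide the levels into $k$ consecutive segments of $k$ levels. Let $\Phi_j$ be the part of $\Phi_f$ that comes from segment $j$. Then $0\le\Phi_j\le\Gamma$, where $\Gamma=2k$.

Fix $j\ge2$ and condition on the digits in the first $j-2$ segments. Let $\pi'$ be the conditional law of the next two segments, and put $\Delta=\mathrm{KL}(\pi'\|U)$. Pointwise, $\pi'\le2U+2(\sqrt{\pi'}-\sqrt U)^2$, and the same holds with $\pi'$ and $U$ exchanged. So by (1), every function $F$ of these digits with $0\le F\le\Gamma$ satisfies
$$\mathbf E_{\pi'}F\le2\,\mathbf E_UF+2\Gamma\Delta,\qquad \mathbf E_UF\le2\,\mathbf E_{\pi'}F+2\Gamma\Delta.\tag{4}$$

Take a level $i$ in segment $j-1$. By (3),
$$\mathbf E_U[\Phi_j\mid z_{<i}]\le\min\Big\{\sum_aB(z_{<i}a),\Gamma\Big\}\le4\,\mathbf E_U\big[\min\{Q_i,\Gamma\}\mid z_{<i}\big].$$
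The second inequality holds because $z_i=1$ and $z_i=2$ each have probability $1/4$, and every digit $a$ contributes to $Q_i$ in at least one of these two cases. Using both parts of (4),
$$\mathbf E_{\pi'}\Phi_j\le16\,\mathbf E_{\pi'}Q_i+18\Gamma\Delta .$$

Average over $i$ in segment $j-1$ and over the conditioning, and sum over $j\ge2$. By the chain rule, the expected values of $\Delta$ sum to at most $2\,\mathrm{KL}(\pi\|U)$. Adding $\Phi_1\le\Gamma$ proves the first statement.

For the second, let $Z$ record the choices made in generating $X$ before its draw from some $U_w$. The channel sees $Z$ only through $X$, so $I(X;f(X))\ge I(X;f(X)\mid Z)$. Each pair $(i,a)$ appearing in $\sum_iQ_i$ is chosen with probability at least $\frac2{3h}\cdot\frac14\cdot\frac12=\frac1{12h}$. Given that choice, the information is $B(z_{<i}a)$. ∎

**Theorem 4.** *Let $\varepsilon\le1/50$ and $\sigma\ge1$. Every algorithm with $\sigma G$ bits, even with a clock and a read-only random string, needs*
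$$\Omega\!\left(\frac1{\varepsilon^2}\Big(1+\frac{\sqrt L}\sigma\Big)\right)$$
*rounds. If $\log(1/\varepsilon)\le\sqrt L$ and $\sigma G\ge C\sqrt L$ for a suitable constant $C$, a stationary algorithm attains this bound.*

*Proof.* *Upper bound.* Theorem 1 serves one group with $s^*=O(\sqrt L)$ bits in $n^*=O(\varepsilon^{-2})$ rounds. Serve the groups in batches of $\lfloor\sigma G/(2s^*)\rfloor$, giving each batch $n^*$ rounds. There are at most $1+4s^*/\sigma$ batches. The other half of the memory holds the batch number and a round counter.

*Lower bound.* The term $\varepsilon^{-2}$ follows from Theorem 2 by simulating all groups but one. For the other term, give group $g$ the distribution $D_{V_g}$, where the pairs $V_g=(z_g,\theta_g)$ are independent and uniform. Write $V$, $z$ and $\theta$ for the whole tuples, and $\theta_{-g}$ for $\theta$ without $\theta_g$.

Let $M_t$ be the memory after round $t$, together with one record per group. The record says whether the group's answer has been written and, if so, gives its last bit. Then $H(M_t)\le A$, where $A=2\sigma G$.

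By Lemma 5 and Fano's inequality, each group satisfies
$$I(\theta_g;M_n\mid z,\theta_{-g},\varrho)\ge\tfrac12\big(\ln2-H(1/8)\big)>\tfrac17,$$
where $\varrho$ contains all the coins and $H(1/8)$ is the binary entropy. We can therefore fix $\varrho$ so that
$$\sum_gI(\theta_g;M_n\mid z,\theta_{-g})\ge G/7.\tag{5}$$
We now bound how much this sum can grow in round $t$.

Let $T$ be the set of groups whose item in this round is not a dummy. It contains each group independently with probability $3/4$, and it is independent of $(V,M_{t-1})$. Given $(M_{t-1},V,T)$, the items $x_g$ of the round are independent.

Averaging over the other groups' items, $M_t$ is obtained from $x_g$ through a channel $f_g$. This channel is determined by the *context*
$$\mathcal C_g=(M_{t-1},\,T,\,V_{T\setminus\{g\}}),$$
because dummies do not depend on $V$.

By the chain rule, term $g$ of the sum grows by at most $I(\theta_g;M_t\mid M_{t-1},z,\theta_{-g},T)$. For a binary input with any prior, the mutual information is at most the divergence between the two output laws. So Lemma 6 bounds the growth of term $g$ by
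$$\frac{200\tau^2}h\,\mathbf E\big[\mathbf 1[g\in T]\,\Phi_{f_g}(z_g)\big].\tag{6}$$

Apply Lemma 8 to $f_g$, with $\pi$ the law of $z_g$ given $\mathcal C_g$. Two sums over the groups appear.

The first measures what the old memory knows about the strings $z_g$. For a fixed set $T$, independence gives $\sum_{g\notin T}I(V_g;M_{t-1}\mid V_T)\le A$. The event $g\in T$ is independent of $T\setminus\{g\}$, and is three times as likely as its complement. Hence
$$\sum_g\mathbf E\big[\mathbf 1[g\in T]\,\mathrm{KL}(\mathrm{law}(z_g\mid\mathcal C_g)\,\|\,U)\big]\le\sum_g\mathbf E_T\big[\mathbf 1[g\in T]\,I(V_g;M_{t-1}\mid V_{T\setminus\{g\}})\big]\le3A .$$

The second measures what the new memory keeps about the items. By their conditional independence,
$$\sum_g\mathbf E\big[\mathbf 1[g\in T]\,I_{X\sim D'_{V_g}}(X;f_g(X))\big]\le\sum_gI(x_g;M_t\mid M_{t-1},V,T)\le A .$$

Lemma 8 now gives
$$\sum_g\mathbf E\big[\mathbf 1[g\in T]\,\Phi_{f_g}(z_g)\big]\le2kG+216kA+192kA=O(k\sigma G).$$
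By (6) and $h=k^2$, the sum in (5) grows by $O(\varepsilon^2\sigma G/k)$ per round. It starts at zero, so $n=\Omega(k/(\sigma\varepsilon^2))$. ∎

### 5.2 Keeping an Estimate on a Changing Stream

The estimators of [16] keep their estimate in memory and recover after the distribution changes. Theorem 1 gives both properties with a vanishing fraction of a bit beyond one word, because the same memory can alternate between computing an answer and holding it.

**Corollary 5.** *For each fixed $\delta$, there is a stationary machine with $N+2^{O(\sqrt L)}\varepsilon^{-O(1)}$ states with the following property. From any starting state, at each time $t\ge t_0=O(\varepsilon^{-2})$, its state is an $\varepsilon$-approximate $q$-quantile with probability at least $1-4\delta$.*

*Proof.* Take the algorithm of Theorem 1 with $s=O(\sqrt L+\log(1/\varepsilon))$. Its counter ends any run within $n=O(\varepsilon^{-2})$ items. Add one holding state for each value of the domain. A run ends in the holding state of its answer, or of $0$ if it gives up. In a holding state, each item starts a new run with probability $p=\delta/n$.

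Let $t\ge n+p^{-1}\ln(1/\delta)$. There are three ways to be wrong at time $t$.

- A run is in progress. This has probability at most $pn=\delta$.
- No new run has started. This has probability at most $(1-p)^{t-n}\le\delta$.
- The last run gave a wrong answer. Summing over its starting time $t-j$, this has probability at most $\sum_{j\ge0}p\delta(1-p)^{\max\{0,j-n\}}\le2\delta$. ∎

For $\varepsilon\ge N^{-o(1)}$, the memory is $\log N+o(1)$ bits. Since the starting state is arbitrary, the guarantee also holds $t_0$ items after any change of distribution.

## 6. Related Work and Algorithms to Compare

All the quantile algorithms cited below use at least one word. We know of no earlier algorithm or memory–sample lower bound for quantiles below that size.

### 6.1 Quantile Summaries

The study of selection with limited storage goes back to Munro and Paterson [19]. For arbitrary arrival order, the GK summary [9] and q-digest [24] use $O(1/\varepsilon)$ words times a logarithmic factor. Karnin, Lang and Liberty [14] obtain $O(1/\varepsilon)$ words with constant failure probability, and Gupta, Singhal and Wu [11] do so deterministically. These summaries answer every quantile query, while we answer one query fixed in advance.

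### 6.2 Stochastic and Random-Order Streams

Guha and McGregor [10] use $O(1)$ words to obtain rank error $O(\sqrt n\,\mathrm{polylog}\,n)$ on $n$ items in random order. McGregor and Valiant [17] improve the error for the median to $n^{1/3+o(1)}$. Qiao and Zhang [20] find the $k$-th largest item with expected error $O(\sqrt k)$ using $O(\log k)$ words. These results measure rank within the stream, whereas we measure it in the distribution.

Our routine Small follows the interval-narrowing scheme of [10], and the passage to conditional subproblems resembles [20]. The model and the many-group question come from [16].

### 6.3 Comparison Protocols and Prefix Trees

Algorithm 2 adapts the standard two-message protocol for Greater-Than, whose cost is of order $\sqrt L$. See [18, 22] for bounded-round lower bounds and [7] for an exposition of the protocol. Here two separate occurrences of a frequent prefix play one party, and the item between them plays the other.

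Hard inputs that share a prefix of random length are standard for Greater-Than; see, for example, [25]. What we need from them is a bound on the small amount of information gained per item, and Lemmas 7 and 8 supply it. The moment bound in Lemma 7 is the classical energy inequality behind the martingale John–Nirenberg theorem [8].

Reducing a domain of size $N$ to one of size $O(\log N)$ through common prefixes or a heavy path is familiar from differentially private threshold learning [6, 13]. The volume argument in Theorem 3 is a standard one for approximate rank; see [1].

### 6.4 Inference with Limited Memory

Finite-memory testing was developed by Hellman and Cover [12], and the area is surveyed in [2]. Memory–sample tradeoffs are known for detecting biased coordinates [23] and for learning parities [21]. Braverman, Garg and Woodruff [4] prove direct-sum bounds for simultaneous coin problems. Wu, Wang and Deng [26] show that computing a Gaussian mean with optimally few samples can take *more* memory than storing it. They also reuse workspace across batches, as we do in Theorem 4. For quantiles, computing the answer takes much less memory than storing it.

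## 7. Conclusions and Future Directions

We have determined, up to constant factors and for constant confidence, how many items are needed to find the median of a stochastic stream with a given amount of memory. The problem becomes solvable at $\Theta(\log\log N+\log(1/\varepsilon))$ bits. Memory stops being a constraint at $\Theta(\sqrt{\log N}+\log(1/\varepsilon))$ bits. The threshold of $\sqrt{\log N}$ bits per group persists when the groups share their memory.

The results are asymptotic, and we report no experiments. With the constants given here, the algorithm saves memory only for long keys, and not for 32-bit or 64-bit values.

Several questions remain. Theorems 1 and 2 differ by a factor of $\ln(1/\delta)$ in their dependence on the confidence. The tradeoff may change if the answer must be an item of the stream, or if the groups arrive at very unequal rates. It would also be interesting to know which other statistics can be computed by recognizing frequent data as it returns, without ever storing it.
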